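\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\Es}{\mathbf{E}}
\newcommand{\Ps}{\mathbf{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sign}

\title{When does one Fisher scoring step make\\ stochastic gradient descent efficient?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A necessary and sufficient condition is given for the locally uniform efficiency of stochastic gradient descent with steps $i^{-r}$ followed by one Fisher scoring step. Under mild standing assumptions, the Fisher information must be little-H\"older of order $(1-r)/r$, and the score must be little-H\"older in quadratic mean of half that order. For models with a Lipschitz information, a dominated Hessian and a score with $q$ moments, efficiency is guaranteed exactly when $r\ge (q-1)/(2q-3)$. Averaging attains the optimal variance whenever the correction is efficient, and also in models where the correction fails.
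\end{abstract}

\section{Introduction}

Run on a log-likelihood with steps $i^{-r}$, $1/2<r<1$, the algorithm of Robbins and Monro \cite{RM51} estimates the parameter at the slow rate $n^{r/2}$ \cite{C54,F68,KY03}. The usual remedy is to average the iterates \cite{R88,PJ92}. Brouste and Esstafa \cite{BE23} proposed instead to apply one Fisher scoring step to the last iterate. They state that the result is efficient for every $r\in(1/2,1)$. Beyond the standard conditions of stochastic approximation, their only listed assumption is that the Fisher information is Lipschitz, and they attribute the gain to this regularity.

This raises a question: how much can the regularity of the information do by itself, and what regularity does the corrected algorithm really need? The information is only a Riemannian metric on the parameter set. It can be constant while the score varies very roughly.

We answer with an equivalence. Write $\psi_u$ for the score, $\I(u)$ for the information and $\kappa=(1-r)/r$. The corrected algorithm is efficient at $\vt$, locally uniformly, if and only if
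\begin{equation}\label{eq:intro}
\|\I(u)-\I(v)\|+\Es_v|\psi_u-\psi_v|^2=o(|u-v|^{\kappa})\qquad\text{as } u,v\to\vt .
\end{equation}
The increment of the score is \emph{squared}: a regular information does not remove the need for a regular score, but only half the H\"older exponent is required. We deduce that, for a Lipschitz information and a dominated Hessian, the statement of \cite{BE23} holds without any third derivative if the score has an envelope with all moments. With $q$ moments it holds for $r\ge(q-1)/(2q-3)$, and it can fail for each smaller $r$.

The one-step method goes back to Fisher and to Le Cam \cite{LC56}. For slow initial estimators, the sharpest conditions that we know are those of Linke and Sakhanenko \cite{LS14,LS18} and Linke \cite{L15}. The balance $r(1+\kappa)=1$ is already in \cite[Remarks 3 and 5]{L15}, as a sufficient condition in which $\kappa$ is a H\"older exponent of the \emph{second} derivative of the log-likelihood. The necessity result \cite[Theorem 3]{L15} concerns the rate of the initial estimator in a smooth model. Condition \eqref{eq:intro} involves no second derivative, and we know of no earlier necessary and sufficient condition on the model.

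The proof rests on a characterization of the order of the Gauss--Newton iteration. It improves the known order $1+\alpha$ for an $\alpha$-H\"older Jacobian \cite{G12} when the Gram matrix is more regular than the Jacobian. The idea that a regular metric doubles a H\"older exponent comes from the study of $C^{1,\alpha}$ isometric embeddings \cite{CDS12,DI18}, which builds on the commutator estimate of \cite{CET94}. We prove the form needed here, and its converse, directly.

Section~\ref{sec:not} fixes the notation and Section~\ref{sec:main} states the results. Section~\ref{sec:ex} treats two models with constant information. The remaining proofs are in the appendices.

\section{Notations}\label{sec:not}

Under $\Ps_u$, the observations $X_1,X_2,\ldots$ are independent with positive density $f_u$ with respect to a $\sigma$-finite measure $\mu$. The parameter lies in a compact box $K\subset\mathbb R^p$ with interior $U$, and $\vt\in U$ is fixed. The score, the information and the drift are
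$$\psi_u=\nabla_u\log f_u,\qquad \I(u)=\Es_u\psi_u\psi_u^\top,\qquad g(u,v)=\Es_v\psi_u .$$
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for operator and Hilbert norms, and $\mc F_i=\sigma(X_1,\ldots,X_i)$. The positive constants $c,C$ may change from line to line.

\subsection{The estimators}

Fix $r\in(1/2,1)$ and put $\kappa=(1-r)/r\in(0,1)$. From a given $\vt_0\in K$, the projected stochastic gradient descent is
\begin{equation}\label{eq:sgd}
\vt_i=\Pi_K\big[\vt_{i-1}+\gamma_i\psi_{\vt_{i-1}}(X_i)\big],\qquad \gamma_i=i^{-r},\quad i\ge1 ,
\end{equation}
where $\Pi_K$ is the Euclidean projection. The steps in \cite{BE23} are shifted by one index, which affects none of the arguments. The averaged estimator is $\overline\vt_n=n^{-1}\sum_{i\le n}\vt_i$. The one-step correction of a $K$-valued estimator $t_n$ is
$$t_n^*=t_n+\I(t_n)^{-1}\frac1n\sum_{i=1}^n\psi_{t_n}(X_i),$$
and the estimator of \cite{BE23} is $\vt_n^*$.

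Throughout, $(v_n)$ denotes a deterministic sequence of true values tending to $\vt$. An estimator $t_n$ is \emph{efficient at $\vt$} if, for every such sequence,
$$\sqrt n\,(t_n-v_n)\Longrightarrow\mc N(0,\I(\vt)^{-1})\qquad\text{under }\Ps_{v_n}.$$
It is \emph{$b_n$-consistent at $\vt$} if $b_n(t_n-v_n)$ is tight under $\Ps_{v_n}$ for every such sequence. Both notions thus include local uniformity.

\subsection{The scoring map}

With an infinite sample from $\Ps_v$, a scoring step started at $u$ misses $v$ by $\I(u)^{-1}\mc R(u,v)$, where
$$\mc R(u,v)=g(u,v)+\I(u)(u-v).$$
We measure the roughness of the model by
$$\mc D(u,v)=\|\I(u)-\I(v)\|+\Es_v|\psi_u-\psi_v|^2,\qquad
\Lambda(\vt)=\limsup_{u,v\to\vt,\ u\ne v}\frac{\mc D(u,v)}{|u-v|^\kappa}.$$

These quantities have analogues for any $C^1$ map $s$ from $U$ to a real Hilbert space. With $J$ its derivative and $G=J^*J$, put
\begin{align*}
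R(u,v)&=J(u)^*\big(s(v)-s(u)\big)-G(u)(v-u),\\
D(u,v)&=\|G(u)-G(v)\|+\|J(u)-J(v)\|^2,\\
\Gamma(u,v)&=\|J(u)^*(J(v)-J(u))\| .
\end{align*}
When $G(u)$ is invertible, $G(u)^{-1}R(u,v)$ is the error of a Gauss--Newton step from $u$ for the equation $s(\cdot)=s(v)$. In the statistical application $s(u)=2\sqrt{f_u}\in L^2(\mu)$ and $G=\I$.

Given a weight $w(t)=t^\beta+\sigma t^a$, with $0<a\le\beta\le1$ and $\sigma\ge0$, and a closed ball $B$, let
$$[R]_B=\sup_{u\ne v\in B}\frac{|R(u,v)|}{|u-v|\,w(|u-v|)},\qquad
[D]_B=\sup_{u\ne v\in B}\frac{D(u,v)}{w(|u-v|)} .$$
Define $[\Gamma]_B$ like $[D]_B$. The concentric ball $k$ times as large is written $kB$.

\section{Efficiency of the one-step correction}\label{sec:main}

The assumptions of \cite{BE23} are almost sure convergence to an interior point (A.1), conditions on the first two conditional moments of the gradients (A.2, A.3), a stable linearization of the drift (A.4), and Lipschitz continuity of $\I$ (A.5). Our standing assumptions are the following.

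\begin{enumerate}
\item[B.1] The score is jointly measurable and $\I(u)$ is invertible on $K$. For all $u,v\in K$ and almost every $x$, the map $t\mapsto\log f_{u+t(v-u)}(x)$ is absolutely continuous on $[0,1]$, with derivative $(v-u)\cdot\psi_{u+t(v-u)}(x)$.

\item[B.2] There are $q>2$ and a function $F$ such that $|\psi_u|\le F$ for $u\in K$ and $\sup_{v\in K}\Es_vF^q<\infty$.

\item[B.3] For some $\eta>0$, however small, the oscillation $\Omega_{u,\delta}=\sup\{|\psi_{u'}-\psi_u|:u'\in K,\ |u'-u|\le\delta\}$ satisfies $\Es_v\Omega_{u,\delta}\le C\delta^\eta$ for all $u,v\in K$ and $\delta>0$.

\item[B.4] For every $v_n\to\vt$, $\vt_n-v_n\to0$ in $\Ps_{v_n}$-probability.
\end{enumerate}

\begin{remark}\label{rem:stable}
Assume B.1--B.3. A sufficient condition for B.4 is
\begin{equation}\label{eq:stable}
(u-v)\cdot g(u,v)\le-c|u-v|^2,\qquad u,v\in K .
\end{equation}
By \eqref{eq:drift} below, it holds once $K$ is replaced by any small enough sub-box. Since $\Pi_K$ is $1$-Lipschitz, \eqref{eq:stable} gives
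\begin{equation}\label{eq:lyap}
\Es_v\big[|\vt_i-v|^2\mid\mc F_{i-1}\big]\le(1-2c\gamma_i)|\vt_{i-1}-v|^2+C\gamma_i^2 .
\end{equation}
Hence $\sup_v\Es_v|\vt_i-v|^2=O(\gamma_i)$ by induction. Moreover $\vt_i\to v$ almost surely, because $|\vt_i-v|^2+C\sum_{j>i}\gamma_j^2$ is a supermartingale. With B.2 and \eqref{eq:drift}, this shows that A.1--A.4 hold too.
\end{remark}

The first ingredient is the limit law of the last iterate. It is classical for a fixed true value \cite{F68,KY03}, and Appendix~\ref{app:sgd} proves it for a moving one.

\begin{prop}\label{prop:sgd}
Under B.1--B.4, $n^{r/2}(\vt_n-v_n)\Longrightarrow\mc N(0,\frac12I_p)$ under $\Ps_{v_n}$.
\end{prop}

The second ingredient is deterministic and is proved in Appendix~\ref{app:geo}.

\begin{prop}\label{prop:geo}
Let $s$ be a $C^1$ map from $U$ to a Hilbert space. If $3B\subset U$, then
$$[R]_B\le C\,[D]_{3B}\qquad\text{and}\qquad [D]_B+[\Gamma]_B\le C\,[R]_{3B}.$$
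The constant depends only on $a$, and in particular not on the dimension.
\end{prop}

\begin{remark}
For an immersion $s$, the Gauss--Newton step therefore has order $1+\beta$, locally uniformly, if and only if $G$ is locally $\beta$-H\"older and $J$ is locally $\beta/2$-H\"older. Under B.1--B.3 with $q\ge3$, Lemma~\ref{lem:model} transfers this to Fisher scoring. Locally, $\mc R(u,v)=O(|u-v|^2)$ if and only if $\I$ is Lipschitz and $\Es_v|\psi_u-\psi_v|^2=O(|u-v|)$. So A.5 is one of the two conditions that together characterize quadratic convergence.
\end{remark}

Our main result is the following.

\begin{theorem}\label{thm:main}
Assume B.1--B.4 with $q>2+\kappa$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\vt_n^*$ is efficient at $\vt$;
\item[(ii)] $\Lambda(\vt)=0$;
\item[(iii)] $t_n^*$ is efficient at $\vt$ for every $K$-valued estimator $t_n$ that is $n^{r/2}$-consistent at $\vt$.
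\end{enumerate}
They remain equivalent if ``efficient'' is replaced by ``$\sqrt n$-consistent'' and (ii) by $\Lambda(\vt)<\infty$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Three moments are enough for every $r$. The equivalence of (i) and (iii) says that, among the initial estimators with its rate, the last iterate is as hard to correct as any.

\begin{remark}
Suppose that $\mc D(u,v)=O(|u-v|^\beta)$ near $\vt$, with $0<\beta\le\min(1,q-2)$. By Lemma~\ref{lem:model}, some such $\beta$ always exists. By Proposition~\ref{prop:geo} and Lemmas~\ref{lem:model} and~\ref{lem:exp}, a projected scoring step turns an error $O_P(\delta_n)$, $\delta_n\to0$, into $O_P(\delta_n^{1+\beta}+n^{-1/2})$, and $k$ steps are efficient as soon as $r(1+\beta)^k>1$.
\end{remark}

We now return to the twice differentiable setting of \cite{BE23}, with the usual domination condition.

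\begin{enumerate}
\item[B.5] The map $u\mapsto\log f_u(x)$ is $C^2$ and $\|\nabla_u^2\log f_u\|\le H$ on $K$, where $\sup_{v\in K}\Es_v[H\mathbf 1_{H>L}]\to0$ as $L\to\infty$.
\end{enumerate}
It implies B.3 with $\eta=1$.

\begin{theorem}\label{thm:moments}
Let $q>2$ and $r_q=(q-1)/(2q-3)$.
\begin{enumerate}
\item[(a)] If B.1--B.5 hold, $\I$ is Lipschitz and $r\ge r_q$, then $\vt_n^*$ is efficient at $\vt$.
\item[(b)] If $1/2<r<r_q$, there is a model with $p=1$ that satisfies B.1--B.5, \eqref{eq:stable} and A.1--A.5, has a constant information and a log-likelihood analytic in $u$, and in which
$$\sqrt n\,|\vt_n^*-\vt|\longrightarrow\infty\quad\text{in $\Ps_\vt$-probability, for every }\vt\in U .$$
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main} for (a) and Section~\ref{sec:sin} for (b).
\end{proof}

The threshold $r_q$ decreases from $1$ to $1/2$ as $q$ increases from $2$ to $\infty$. The value $r=0.6$ used in the simulations of \cite{BE23} is $r_4$.

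\begin{remark}
By (b), A.1--A.5 alone do not imply \cite[Theorem 1]{BE23}. The proof given there uses A.5 to bound the increments of the empirical Hessian, and takes that Hessian to converge at rate $\sqrt n$. Both steps are valid if the Hessian is square integrable and the third derivatives are dominated. The Gamma example of \cite{BE23} is therefore unaffected.
\end{remark}

The necessity part of Theorem~\ref{thm:main} also lets us compare the two remedies.

\begin{theorem}\label{thm:av}
Assume B.1--B.3 with $q>2+\kappa$, and \eqref{eq:stable}. If $\vt_n^*$ is efficient at $\vt$, then
\begin{equation}\label{eq:av}
\sqrt n\,(\overline\vt_n-\vt)\Longrightarrow\mc N(0,\I(\vt)^{-1})\qquad\text{under }\Ps_\vt .
\end{equation}
The converse fails: \eqref{eq:av} holds at every $\vt\in U$ in the models constructed for Theorem~\ref{thm:moments}(b).
\end{theorem}

\begin{proof}
See Appendix~\ref{app:av}.
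\end{proof}

\section{Examples}\label{sec:ex}

In both examples $X=(Z,Y)$, the law of the covariate $Z$ is known, and $N$ is a standard Gaussian noise independent of $Z$.

\subsection{A damped sinusoid observed at a random time}\label{sec:sin}

We prove Theorem~\ref{thm:moments}(b). Put $\lambda=(q-2)/(q-1)$, so that
\begin{equation}\label{eq:lambda}
q(1-\lambda)=2-\lambda,\qquad r_q=\frac1{1+\lambda}.
\end{equation}
The condition $r<r_q$ means $\lambda<\kappa$. Choose $\beta\in(\lambda,\kappa)$ and set $b=2-2\lambda+\beta$. Let $Z$ have density $bz^{-b-1}$ on $[1,\infty)$, and let
$$Y=Z^{-\lambda}(\cos uZ,\ \sin uZ)+N\in\mathbb R^2 .$$
The score is $\psi_u=Z^{1-\lambda}\,Y\cdot(-\sin uZ,\cos uZ)$, so we may take $F=Z^{1-\lambda}|Y|$ and $H=Z^{2-\lambda}|Y|$. Since $|Y|\le1+|N|$ and $b>2-\lambda$, assumptions B.1--B.3 and B.5 hold. The information is constant:
$$\I=\Es_u\psi_u^2=-\Es_u\partial_u\psi_u=\Es Z^{2-2\lambda}=b/\beta .$$
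Take $K$ short enough for \eqref{eq:stable}. Then B.4 and A.1--A.5 hold by Remark~\ref{rem:stable}.

Under $\Ps_\vt$ and given $Z$,
\begin{equation}\label{eq:condlaw}
\psi_{\vt+h}\sim\mc N\big(-Z^{1-2\lambda}\sin hZ,\ Z^{2-2\lambda}\big).
\end{equation}
Therefore
\begin{equation}\label{eq:Rsin}
\mc R(\vt+h,\vt)=\Es\big[Z^{1-2\lambda}(hZ-\sin hZ)\big]
=b\,\sgn(h)|h|^{1+\beta}\int_{|h|}^\infty\frac{y-\sin y}{y^{2+\beta}}\,dy .
\end{equation}
The integral tends to some $c_\beta\in(0,\infty)$ as $h\to0$. Since $r(1+\beta)<1$, Proposition~\ref{prop:sgd} and Lemma~\ref{lem:exp} give
$$n^{r(1+\beta)/2}(\vt_n^*-\vt)\Longrightarrow\beta c_\beta\,\sgn(V)|V|^{1+\beta},\qquad V\sim\mc N(0,\tfrac12).$$
The limit has no atom at $0$, which proves (b).

\subsection{Regression with a kink}

Let $Y=|Z-u|+N$. Suppose that the distribution function $\Phi$ of $Z$ is H\"older continuous of some order, and that $Z$ falls in $K$ with probability less than $1/2$. The score $\psi_u=(Y-|Z-u|)\sgn(u-Z)$ is discontinuous in $u$, so conditions on second derivatives do not apply. The information equals $1$.

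We may take $F=\sup_{u\in K}\big|Y-|Z-u|\big|\le|N|+\operatorname{diam}K$, and then $\Omega_{u,\delta}\le\delta+2F\mathbf 1_{|Z-u|\le\delta}$. So B.1--B.3 hold for every $q$. Splitting according to whether $Z$ lies between $u$ and $v$ gives
$$|\mc R(u,v)|\le2|u-v|\,|\Phi(u)-\Phi(v)|,\qquad \mc D(u,v)=4|\Phi(u)-\Phi(v)|+O(|u-v|^2).$$
The first bound implies \eqref{eq:stable}. By the second, $\vt_n^*$ is efficient at $\vt$ if and only if $\Phi(u)-\Phi(v)=o(|u-v|^\kappa)$ as $u,v\to\vt$.

A bounded design density thus allows every $r$. If the density is of exact order $|z-\vt|^{\beta-1}$ near $\vt$, with $0<\beta<1$, then $\vt_n^*$ is efficient at $\vt$ exactly when $r>1/(1+\beta)$. At equality it is $\sqrt n$-consistent but not efficient.

This example also shows why the necessity statement involves moving true values. If $\Phi(u)-\Phi(\vt)=O(|u-\vt|)$, Lemma~\ref{lem:exp} gives the optimal limit under $\Ps_\vt$ itself, even if singularities of $\Phi$ accumulate at $\vt$ and make $\Lambda(\vt)$ infinite.

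\section{Conclusion}

One scoring step makes stochastic gradient descent efficient exactly when the information has little-H\"older regularity $(1-r)/r$ and the score has half of it. A Lipschitz information settles the first requirement. With a dominated Hessian, the second follows from a sharp moment condition on the score. In rough or heavy-tailed models, one should take $r$ closer to $1$ or repeat the scoring step.

We have not characterized the efficiency of averaging. By Theorem~\ref{thm:av} and its proof, such a characterization has to allow for cancellation between the two sides of the true value.

\appendix

\section{Estimates on the model}\label{app:model}

Assume B.1--B.3. Put $\tau=\min(1,q-2)$, $s(u)=2\sqrt{f_u}$ and $J(u)e=(e\cdot\psi_u)\sqrt{f_u}$, so that $J^*J=\I$.

\begin{lemma}\label{lem:model}
The map $s$ is $C^1$ with derivative $J$, and $g(u,u)=0$. There is $a\in(0,\kappa]$ such that, uniformly in $u,v\in K$ and with $h=|u-v|$,
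\begin{gather}
\Es_v\Omega_{u,\delta}^2\le C\delta^a,\qquad D(u,v)\le Ch^a,\label{eq:apriori}\\
D\le C(\mc D+h^\tau),\qquad \mc D\le C(D+h^\tau),\qquad |\mc R-R|\le Ch^{1+\tau},\label{eq:compare}\\
g(u,v)=-\I(v)(u-v)+O(h^{1+a/2}).\label{eq:drift}
\end{gather}
\end{lemma}

\begin{proof}
Let $d=\sqrt{f_v}-\sqrt{f_u}$. By B.1, B.2 and Jensen's inequality, $\int F^\tau d^2\,d\mu\le Ch^2$. Also $\int F^{2+\tau}d^2\,d\mu\le C$. H\"older's inequality gives
\begin{equation}\label{eq:weighted}
\int Fd^2\,d\mu\le Ch^{1+\tau},\qquad\int F^2d^2\,d\mu\le Ch^{\tau}.
\end{equation}
The identity $\psi_u\sqrt{f_u}-\psi_v\sqrt{f_v}=(\psi_u-\psi_v)\sqrt{f_v}-\psi_ud$ now yields the first two bounds in \eqref{eq:compare}.

Interpolating between B.3 and $\Omega_{u,\delta}\le2F$ gives $\Es_v\Omega_{u,\delta}^2\le C\delta^{\eta(q-2)/(q-1)}$. By the same identity, $J$ is H\"older continuous, and so is $\I=J^*J$. This proves \eqref{eq:apriori} for a small $a$. By B.1,
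$$s(v)-s(u)=\int_0^1J(u+t(v-u))(v-u)\,dt .$$
So $s$ is $C^1$ and $|R(u,v)|\le Ch^{1+a/2}$. As $\|s\|$ is constant, $g(u,u)=\frac12J(u)^*s(u)=0$.

Finally $f_v-f_u=2d\sqrt{f_u}+d^2$, so $g(u,v)=J(u)^*(s(v)-s(u))+\int\psi_ud^2\,d\mu$. With \eqref{eq:weighted}, this is the last bound in \eqref{eq:compare}. Taking $a\le\tau$, we get \eqref{eq:drift}.
\end{proof}

Let $S_n=n^{-1/2}\sum_{i\le n}\psi_{v_n}(X_i)$. By Lyapunov's theorem, $S_n\Longrightarrow\mc N(0,\I(\vt))$ under $\Ps_{v_n}$.

\begin{lemma}\label{lem:exp}
If $t_n\in K$ and $t_n-v_n\to0$ in $\Ps_{v_n}$-probability, then
$$\sqrt n\,(t_n^*-v_n)=\I(\vt)^{-1}S_n+\sqrt n\,\I(t_n)^{-1}\mc R(t_n,v_n)+o_P(1).$$
\end{lemma}

\begin{proof}
Let $\mathbb G_n\phi=n^{-1/2}\sum_{i\le n}(\phi(X_i)-\Es_{v_n}\phi)$. The left-hand side equals $\I(t_n)^{-1}[\mathbb G_n\psi_{t_n}+\sqrt n\,\mc R(t_n,v_n)]$, so it suffices to show that $\mathbb G_n(\psi_{t_n}-\psi_{v_n})=o_P(1)$.

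We use the maximal inequality \cite[Corollary 19.35]{vdV98}. If a class has an envelope of $L^2$ norm $\rho$ and $L^2$ bracketing numbers $N_{[\,]}(\eps)$, then
$$\Es\sup_\phi|\mathbb G_n\phi|\le C\int_0^\rho\sqrt{1+\log N_{[\,]}(\eps)}\,d\eps$$
with $C$ universal. Apply it to each coordinate of $\{\psi_u-\psi_{v_n}:u\in K,\ |u-v_n|\le\delta\}$. By \eqref{eq:apriori}, $\rho\le C\delta^{a/2}$. The brackets $\psi_u-\psi_{v_n}\pm\Omega_{u,\delta'}$, with $u$ in a $\delta'$-net of $K$, give $N_{[\,]}(\eps)\le C\eps^{-2p/a}$. So the bound tends to $0$ with $\delta$, uniformly in $n$.
\end{proof}

\section{The last iterate}\label{app:sgd}

We prove Proposition~\ref{prop:sgd}. Work under $\Ps_{v_n}$ and put $e_i=\vt_i-v_n$.

\paragraph{Localization:} By \eqref{eq:drift}, there is $\rho>0$ such that, for large $n$, $K$ contains the ball of radius $2\rho$ about $v_n$, and $e\cdot g(v_n+e,v_n)\le-c|e|^2$ for $|e|\le\rho$. Let $m=\lfloor n/2\rfloor$ and $\nu=\inf\{i\ge m:|e_i|>\rho\}$. For $i>m$, \eqref{eq:lyap} holds on $\{\nu\ge i\}$. Optional stopping and B.4 give
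$$\Ps(\nu\le n\mid\mc F_m)\le\rho^{-2}\big(|e_m|^2+Cn^{1-2r}\big)\longrightarrow0\quad\text{in probability.}$$
Also $\sum_{i>m}\Ps(\gamma_iF(X_i)>\rho)\le Cn^{1-2r}$. So, with probability tending to one, $\nu>n$ and the projection is inactive at all times in $(m,n]$. Iterating \eqref{eq:lyap} gives
\begin{equation}\label{eq:second}
\Es\big[|e_i|^2\mathbf 1_{\nu>i}\big]\le Cn^{-r},\qquad m':=\lfloor3n/4\rfloor\le i\le n .
\end{equation}

\paragraph{Linearization:} When the projection is inactive,
\begin{equation}\label{eq:lin}
e_i=\big(I_p-\gamma_i\I(v_n)\big)e_{i-1}+\gamma_i\big(\psi_{v_n}(X_i)+\xi_i+\zeta(e_{i-1})\big).
\end{equation}
Here $\zeta(e)=g(v_n+e,v_n)+\I(v_n)e=O(|e|^{1+a/2})$, and
$$\xi_i=\psi_{\vt_{i-1}}(X_i)-\psi_{v_n}(X_i)-g(\vt_{i-1},v_n)$$
is a martingale difference with $\Es[|\xi_i|^2\mid\mc F_{i-1}]\le C|e_{i-1}|^a$.

For $m'<i\le n$, let $A_i=\gamma_i\prod_{j=i+1}^n(I_p-\gamma_j\I(v_n))$. Then $\|A_i\|\le Cn^{-r}\exp(-c(n-i)n^{-r})$, so $\sum\|A_i\|^k\le Cn^{-r(k-1)}$ for each fixed $k\ge1$. By \eqref{eq:second},
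$$\Es\Big|\sum A_i\xi_i\mathbf 1_{\nu\ge i}\Big|^2=o(n^{-r}),\qquad
\Es\sum|A_i\zeta(e_{i-1})|\mathbf 1_{\nu\ge i}=o(n^{-r/2}).$$
The contribution of $e_{m'}$ to $e_n$ is $O(\exp(-cn^{1-r}))$. Hence
$$n^{r/2}e_n=n^{r/2}\sum A_i\psi_{v_n}(X_i)+o_P(1).$$
The summands are independent and centered, and their $q$-th absolute moments add up to $O(n^{r(1-q/2)})=o(1)$. For $i=n-\lfloor tn^r\rfloor$ we have $n^rA_i\to\exp(-t\I(\vt))$. By dominated convergence, the covariance tends to $\int_0^\infty\I(\vt)\exp(-2t\I(\vt))\,dt=\frac12I_p$. Lyapunov's theorem ends the proof. \qed

\section{The order of the scoring map}\label{app:geo}

The weight $w$ is increasing. It satisfies $w(kt)\le k^aw(t)$ for $k\le1$ and $w(kt)\le kw(t)$ for $k\ge1$. So the sums over $j\ge0$ of $w(2^{-j}t)$ and of $w(2^{-j}t)^{1/2}$ are at most constant multiples of their first terms. Unprimed constants in this appendix depend only on $a$.

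\begin{proof}[Proof of Proposition~\ref{prop:geo}]
Fix $u\ne v$ in $B$ and put $h=|u-v|$. Every point used below is within $h$ of $u$ or of $v$, hence in $3B$.

\paragraph{From $D$ to $R$:} The argument is an elementary Korn inequality; compare \cite{J61}. Let $L=[D]_{3B}$ and $W(x)=R(u,u+x)$ for $|x|\le h$. Then $W(0)=0$ and $W'(x)=J(u)^*(J(u+x)-J(u))$. For any vector $e$,
$$2\,e\cdot W'(x)e=e\cdot\big(G(u+x)-G(u)\big)e-\big\|(J(u+x)-J(u))e\big\|^2 ,$$
which is at most $Lw(|x|)|e|^2$ in absolute value. Put $Q(x,y)=(W(x)-W(y))\cdot(x-y)$. Integrating along $[x,y]$ gives $|Q(x,y)|\le2Lt^2w(t)$ whenever $|x|,|y|\le t\le h$. Expanding the products, one checks that
$$\big(W(x)-2W(x/2)\big)\cdot y=Q(x,0)-2Q(x/2,0)-Q(y,0)-Q(x,y)+2Q(x/2,y).$$
The supremum over $|y|=|x|$ yields $|W(x)-2W(x/2)|\le14L|x|w(|x|)$. Since $W'(0)=0$, we have $2^jW(2^{-j}x)\to0$, and so
$$|W(x)|\le\sum_{j\ge0}2^j\big|W(2^{-j}x)-2W(2^{-j-1}x)\big|\le CL|x|w(|x|).$$
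Take $x=v-u$.

\paragraph{From $R$ to $D$ and $\Gamma$:} Now let $L=[R]_{3B}$. For a unit vector $e$, put
$$\Delta(x,t,e)=\frac{s(x+te)-s(x)}t=\int_0^1J(x+\omega te)e\,d\omega .$$
Let $x,y\in\{u,v\}$ and $0<t\le h$, with $|x-y|\le t$. Let $t_1,t_2\in[t/2,t]$, and let $e_1,e_2$ be unit vectors. For $z\in[x,x+t_1e_1]$,
\begin{equation}\label{eq:chord}
J(z)^*\Delta(y,t_2,e_2)-G(z)e_2=\frac{R(z,y+t_2e_2)-R(z,y)}{t_2}=O(Lw(t)).
\end{equation}
Take the product with $e_1$ and average over $z$. This gives
$$\langle\Delta(x,t_1,e_1),\Delta(y,t_2,e_2)\rangle=\phi(t_1)+O(Lw(t)),\qquad
\phi(t_1)=\int_0^1e_1\cdot G(x+\omega t_1e_1)e_2\,d\omega .$$
Exchanging the two chords shows that the same inner product is within $O(Lw(t))$ of a number that does not depend on $t_1$. With $y=x$ and $t_2=t$, we deduce that $\phi(t)-\phi(t/2)=O(Lw(t))$ for all $t\le h$. Summing over dyadic scales, $\phi(t)=\phi(0)+O(Lw(t))$. Hence
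\begin{equation}\label{eq:gram}
\langle\Delta(x,t_1,e_1),\Delta(y,t_2,e_2)\rangle=e_1\cdot G(x)e_2+O(Lw(t)).
\end{equation}
By symmetry, \eqref{eq:gram} also holds with $G(y)$ in place of $G(x)$. So $\|G(u)-G(v)\|\le CLw(h)$.

Expanding the square with \eqref{eq:gram} gives $\|\Delta(x,t_1,e)-\Delta(y,t_2,e)\|^2\le CLw(t)$. The case $y=x$ and another dyadic sum give
\begin{equation}\label{eq:tangent}
\|\Delta(x,h,e)-J(x)e\|^2\le CLw(h).
\end{equation}
Together with the case $x=u$, $y=v$, $t_1=t_2=h$, this yields $\|J(u)-J(v)\|^2\le CLw(h)$. So $[D]_B\le CL$.

Finally, put $\Delta_1=\Delta(u,h,e_1)$ and $\Delta_2=\Delta(v,h,e_2)$. Then
\begin{align*}
\langle J(u)e_1,J(v)e_2\rangle={}&\langle J(u)e_1,\Delta_2\rangle+\langle\Delta_1,J(v)e_2\rangle-\langle\Delta_1,\Delta_2\rangle\\
&+\langle J(u)e_1-\Delta_1,J(v)e_2-\Delta_2\rangle .
\end{align*}
By \eqref{eq:chord}, \eqref{eq:gram} and the bound on $G(u)-G(v)$, each of the first three inner products on the right is $e_1\cdot G(u)e_2+O(Lw(h))$. The last is $O(Lw(h))$ by \eqref{eq:tangent}. So $\Gamma(u,v)\le CLw(h)$.
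\end{proof}

The iterate $\vt_n$ may have a discrete law. Efficiency then controls $R(u,v)$ only for $u$ in a net that depends on $v$. The next lemma shows that this is enough. Its proof ends with a standard absorption argument \cite{GG82}.

\begin{lemma}\label{lem:net}
Let $0<a\le\kappa$. There are $\eps\in(0,1/6]$ and $C$, depending only on $a$, with the following property. Suppose that $D(u,v)/|u-v|^a$ is bounded on a closed ball $B_0\subset U$ centered at $\vt$. Suppose also that, for all $u\ne v$ in $B_0$, there is $u'$ with
\begin{equation}\label{eq:net}
|u'-u|\le\eps|u-v|,\qquad|R(u',v)|\le M|u-v|^{1+\kappa}.
\end{equation}
Then $\limsup_{u,v\to\vt}D(u,v)/|u-v|^\kappa\le CM$.
\end{lemma}

\begin{proof}
Use the weight $w(t)=t^\kappa+\sigma t^a$. Let $B$ be a ball with $36B\subset B_0$, and put $L=[D]_{36B}$. Proposition~\ref{prop:geo} gives $[\Gamma]_{4B}\le C[R]_{12B}\le CL$.

Let $u\ne v$ in $3B$, $t=|u-v|$, and take $u'$ from \eqref{eq:net}. Then $u'\in4B$. Direct expansion gives
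\begin{align*}
R(u,v)-R(u',v)={}&\big(J(u)-J(u')\big)^*\big[s(v)-s(u)-J(u)(v-u)\big]\\
&-R(u',u)-J(u')^*\big(J(u)-J(u')\big)(v-u).
\end{align*}
The first term is at most $Lt\sqrt{w(\eps t)w(t)}$ in norm, and the other two are at most $CLt\,w(\eps t)$. Hence $[R]_{3B}\le M+C\eps^{a/2}L$. By Proposition~\ref{prop:geo}, we can fix $\eps$ so small that
\begin{equation}\label{eq:absorb}
[D]_B\le CM+\tfrac14[D]_{36B}\qquad\text{for all }\sigma\ge0\text{ and all }36B\subset B_0 .
\end{equation}

Let $\rho$ be the radius of $B_0$ and $B_j=(1-2^{-j})B_0$ for $j\ge1$. Let $u,v\in B_j$. If $|u-v|\le2^{-j}\rho/72$, apply \eqref{eq:absorb} to the ball of center $u$ and radius $|u-v|$. Otherwise use $w(|u-v|)\ge(2^{-j}\rho/72)^\kappa$. This gives
$$[D]_{B_j}\le C'2^j+\tfrac14[D]_{B_{j+1}},$$
with $C'$ independent of $j$ and $\sigma$. For $\sigma>0$ we have $[D]_{B_0}<\infty$, so iteration gives $[D]_{B_1}\le4C'$. Letting $\sigma\to0$, the same bound holds for $\sigma=0$. The upper limit $\ell$ in the statement is therefore finite. Shrinking $B$ to $\vt$ in \eqref{eq:absorb}, with $\sigma=0$, gives $\ell\le CM+\ell/4$.
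\end{proof}

\section{One-step procedure}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We have $\tau>\kappa$ and $r(1+\kappa)=1$. By \eqref{eq:compare}, replacing $\mc D$ by $D$ does not change whether $\Lambda(\vt)$ is zero or finite. By \eqref{eq:compare} and Lemma~\ref{lem:exp}, every $n^{r/2}$-consistent $t_n$ satisfies
\begin{equation}\label{eq:exp}
\sqrt n\,(t_n^*-v_n)=\I(\vt)^{-1}S_n+\sqrt n\,\I(t_n)^{-1}R(t_n,v_n)+o_P(1).
\end{equation}

\paragraph{Sufficiency:} If $\Lambda(\vt)=0$, Proposition~\ref{prop:geo} with $w(t)=t^\kappa$ gives $R(u,v)=o(|u-v|^{1+\kappa})$ as $u,v\to\vt$. So $\sqrt n\,R(t_n,v_n)=o_P(1)$. If $\Lambda(\vt)<\infty$, it is $O_P(1)$. Thus (ii) implies (iii) in both versions, and (iii) implies (i) by Proposition~\ref{prop:sgd}.

\paragraph{Efficiency makes the remainder negligible:} Assume (i). We follow the argument of H\'ajek's convolution theorem \cite{H70}. Since $s$ is $C^1$ and $\I$ is invertible, local asymptotic normality holds uniformly on compact subsets of $U$ \cite[Proposition 2.1.2]{BKRW93}. That is, for each $t\in\mathbb R^p$ and under $\Ps_{v_n}$,
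$$\sum_{i\le n}\log\frac{f_{v_n+t/\sqrt n}}{f_{v_n}}(X_i)=t\cdot S_n-\tfrac12t\cdot\I(\vt)t+o_P(1).$$
Let $T_n=\sqrt n(\vt_n^*-v_n)$, and let $(T,S)$ be a subsequential limit of $(T_n,S_n)$ under $\Ps_{v_n}$. Its marginals are $\mc N(0,\I(\vt)^{-1})$ and $\mc N(0,\I(\vt))$. By (i), $T_n\Longrightarrow\mc N(t,\I(\vt)^{-1})$ under $\Ps_{v_n+t/\sqrt n}$. Le Cam's third lemma then gives
$$\Es\Big[T\exp\big(t\cdot S-\tfrac12t\cdot\I(\vt)t\big)\Big]=t .$$
Differentiating at $t=0$ yields $\Es\,TS^\top=I_p$, whence $\Es|T-\I(\vt)^{-1}S|^2=0$. By \eqref{eq:exp},
\begin{equation}\label{eq:negl}
\sqrt n\,R(\vt_n,v_n)\longrightarrow0\quad\text{in $\Ps_{v_n}$-probability, for every }v_n\to\vt .
\end{equation}

\paragraph{Necessity:} Take $\eps$ from Lemma~\ref{lem:net}, with $a$ from Lemma~\ref{lem:model}. Let $2\pi_0>0$ be the mass that $\mc N(0,\frac12I_p)$ gives to a ball of radius $\eps/2$ centered on the unit sphere. Fix $M>0$. There are a neighborhood $U_0$ of $\vt$ and an integer $n_0$ such that, for all $v\in U_0$, $n\ge n_0$ and $|e|=1$,
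\begin{equation}\label{eq:two}
\Ps_v\big(|n^{r/2}(\vt_n-v)-e|<\eps/2\big)>\pi_0,\qquad
\Ps_v\big(\sqrt n\,|R(\vt_n,v)|>M\big)<\pi_0 .
\end{equation}
Indeed, otherwise one inequality fails along some $n_k\uparrow\infty$, with true values tending to $\vt$ and convergent unit vectors. This contradicts Proposition~\ref{prop:sgd} or \eqref{eq:negl}.

Let $u\ne v$ be close to $\vt$. Put $t=|u-v|$, $e=(u-v)/t$ and $n=\lceil t^{-2/r}\rceil$. Then $n\ge n_0$ and $(1-\eps/2)t\le n^{-r/2}\le t$. By \eqref{eq:two}, some value $u'$ of $\vt_n$ satisfies
$$|u'-v-n^{-r/2}e|\le\eps t/2,\qquad|R(u',v)|\le Mn^{-1/2}\le Mt^{1+\kappa}.$$
So \eqref{eq:net} holds on a small ball about $\vt$. By \eqref{eq:apriori}, Lemma~\ref{lem:net} applies and gives $\Lambda(\vt)\le CM$. As $M$ is arbitrary, $\Lambda(\vt)=0$.

If $\vt_n^*$ is only $\sqrt n$-consistent at $\vt$, then \eqref{eq:exp} shows that $\sqrt n\,R(\vt_n,v_n)$ is tight for every $v_n\to\vt$. The same contradiction argument, with $M_k\to\infty$, gives \eqref{eq:two} for some finite $M$. Hence $\Lambda(\vt)<\infty$.
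\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}(a)]
Let $\lambda=(q-2)/(q-1)$ and $h=|u-v|$. We have $|\psi_u-\psi_v|\le\min(hH,2F)$. On $\{H>L\}$, bound the square of this minimum by $(hH)^\lambda(2F)^{2-\lambda}$. H\"older's inequality and \eqref{eq:lambda} give
$$\Es_v|\psi_u-\psi_v|^2\le L^2h^2+h^\lambda\big(\Es_v[H\mathbf 1_{H>L}]\big)^\lambda\big(\Es_v(2F)^q\big)^{1-\lambda}.$$
Let $h\to0$ and then $L\to\infty$. Since $\I$ is Lipschitz and $\lambda<1$, we get $\mc D(u,v)=o(h^\lambda)$ uniformly. The condition $r\ge r_q$ means $\kappa\le\lambda$, and $\lambda<q-2$. So $\Lambda(\vt)=0$ and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Averaging}\label{app:av}

We prove Theorem~\ref{thm:av}, with the notation of Appendix~\ref{app:sgd} and $v_n=\vt$.

\paragraph{Reduction:} This step uses only B.1--B.3 and \eqref{eq:stable}. By Remark~\ref{rem:stable}, $\Es|e_i|^2\le C\gamma_i$ and $e_i\to0$ almost surely. Also $\gamma_iF(X_i)\to0$ almost surely, so the projection acts only finitely often. Dividing \eqref{eq:lin} by $\gamma_i$ and summing gives
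$$\I(\vt)\sum_{i\le n}e_{i-1}=\sqrt n\,S_n+\sum_{i\le n}\xi_i+\sum_{i\le n}\frac{e_{i-1}-e_i}{\gamma_i}+\sum_{i\le n}\zeta(e_{i-1})+O_P(1).$$
The first sum on the right has second moment $o(n)$. By Abel summation, the second has mean norm $O(n^{r/2})$. So \eqref{eq:av} follows if $\sum_{i\le n}\zeta(e_i)=o_P(\sqrt n)$.

\paragraph{When the correction is efficient:} Theorem~\ref{thm:main} gives $\Lambda(\vt)=0$. By Proposition~\ref{prop:geo} and \eqref{eq:compare},
$$\zeta(e)=\mc R(\vt+e,\vt)+\big(\I(\vt)-\I(\vt+e)\big)e=o(|e|^{1+\kappa}).$$
Thus $|\zeta(e)|\le\eps|e|^{1+\kappa}+C_\eps|e|^2$ for every $\eps>0$. Hence $\sum_{i\le n}\Es|\zeta(e_i)|\le C\eps\sqrt n+C_\eps n^{1-r}$, as required.

\paragraph{The sinusoid:} By \eqref{eq:Rsin}, $\zeta$ is odd and $C^1$, with $\zeta'(0)=0$. Fix $\eps\in(0,\I/2)$. Choose $\delta>0$ such that $K'=[\vt-\delta,\vt+\delta]\subset K$ and $|\zeta'|\le\eps$ on $[-\delta,\delta]$. Let $\vt+\tilde e_i$, $i\ge m$, follow \eqref{eq:sgd} with $K'$ in place of $K$, starting from $\Pi_{K'}\vt_m$. With probability tending to one as $m\to\infty$, $\tilde e_i=e_i$ for all $i\ge m$. By \eqref{eq:lyap}, $\Es\tilde e_i^2\le C\gamma_i$ for large $i$, with $C$ independent of $\eps$ and $m$.

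Drive two copies of this recursion with the same data. Step $k$ multiplies their distance by at most $|1+\gamma_k\bar H|$, where $\bar H$ is a difference quotient of the score. We have $|\bar H|\le H(X_k)$ and $\Es[\bar H\mid\mc F_{k-1}]\le-\I/2$. Since $|1+y|\le1+y+2|y|\mathbf 1_{|y|>1}$, for $m$ large and $k>m$,
$$\Es\big[|1+\gamma_k\bar H|\mid\mc F_{k-1}\big]\le1-\gamma_k\I/2+2\gamma_k\Es[H\mathbf 1_{\gamma_kH>1}]\le1-\gamma_k\I/4 .$$
By \eqref{eq:condlaw}, a copy started from $0$ at time $i$ keeps a symmetric law, under which $\zeta$ has mean zero. Comparing with that copy gives
$$\big|\Es[\zeta(\tilde e_j)\mid\mc F_i]\big|\le\eps|\tilde e_i|\,(1-\gamma_n\I/4)^{j-i},\qquad m\le i\le j\le n .$$
Therefore, for large $n$,
$$\Es\Big(\sum_{i=m}^n\zeta(\tilde e_i)\Big)^2\le\frac{8\eps^2}{\I\gamma_n}\sum_{i=m}^n\Es\tilde e_i^2\le C\eps^2n .$$
Letting $n\to\infty$, then $m\to\infty$, then $\eps\to0$ proves that $\sum_{i\le n}\zeta(e_i)=o_P(\sqrt n)$. \qed

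\begin{thebibliography}{99}

\bibitem{BKRW93} P.~J. Bickel, C.~A.~J. Klaassen, Y. Ritov and J.~A. Wellner. \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press, 1993.

\bibitem{BE23} A. Brouste and Y. Esstafa. One-step corrected projected stochastic gradient descent for statistical estimation. arXiv:2306.05896.

\bibitem{C54} K.~L. Chung. On a stochastic approximation method. \emph{Ann. Math. Statist.} 25 (1954), 463--483.

\bibitem{CET94} P. Constantin, W. E and E.~S. Titi. Onsager's conjecture on the energy conservation for solutions of Euler's equation. \emph{Comm. Math. Phys.} 165 (1994), 207--209.

\bibitem{CDS12} S. Conti, C. De Lellis and L. Sz\'ekelyhidi Jr. $h$-principle and rigidity for $C^{1,\alpha}$ isometric embeddings. arXiv:0905.0370.

\bibitem{DI18} C. De Lellis and D. Inauen. $C^{1,\alpha}$ isometric embeddings of polar caps. arXiv:1809.04161.

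\bibitem{F68} V. Fabian. On asymptotic normality in stochastic approximation. \emph{Ann. Math. Statist.} 39 (1968), 1327--1332.

\bibitem{GG82} M. Giaquinta and E. Giusti. On the regularity of the minima of variational integrals. \emph{Acta Math.} 148 (1982), 31--46.

\bibitem{G12} M.~L.~N. Gon\c{c}alves. Local convergence of the Gauss--Newton method for injective-overdetermined systems of equations under a majorant condition. arXiv:1201.1265.

\bibitem{H70} J. H\'ajek. A characterization of limiting distributions of regular estimates. \emph{Z. Wahrsch. Verw. Gebiete} 14 (1970), 323--330.

\bibitem{J61} F. John. Rotation and strain. \emph{Comm. Pure Appl. Math.} 14 (1961), 391--413.

\bibitem{KY03} H.~J. Kushner and G.~G. Yin. \emph{Stochastic Approximation and Recursive Algorithms and Applications}, 2nd ed. Springer, 2003.

\bibitem{LC56} L. Le Cam. On the asymptotic theory of estimation and testing hypotheses. \emph{Proc. Third Berkeley Symp. Math. Statist. Probab.} 1 (1956), 129--156.

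\bibitem{L15} Yu.~Yu. Linke. Asymptotic properties of one-step $M$-estimators based on nonidentically distributed observations. arXiv:1503.03393.

\bibitem{LS14} Yu.~Yu. Linke and A.~I. Sakhanenko. On conditions for asymptotic normality of Fisher's one-step estimators in one-parameter families of distributions. \emph{Sib. \`Elektron. Mat. Izv.} 11 (2014), 464--475.

\bibitem{LS18} Yu.~Yu. Linke and A.~I. Sakhanenko. Conditions of asymptotic normality of one-step $M$-estimators. \emph{J. Math. Sci.} 230 (2018), 95--111.

\bibitem{PJ92} B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.} 30 (1992), 838--855.

\bibitem{RM51} H. Robbins and S. Monro. A stochastic approximation method. \emph{Ann. Math. Statist.} 22 (1951), 400--407.

\bibitem{R88} D. Ruppert. Efficient estimations from a slowly convergent Robbins--Monro process. Technical report, Cornell University, 1988.

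\bibitem{vdV98} A.~W. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\end{thebibliography}

\end{document}
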